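# On the existence of optimal locations for dimensional facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mallozzi, Puerto and Rodríguez-Madrena showed that the bilevel location-allocation problem for dimensional facilities has an optimal solution. We give a short, self-contained proof of their theorem under their hypotheses. It uses no optimal transport, no topology on partitions and no approximation of the service regions. It covers every shape that the model admits, including those whose boundary has positive area. The same reasoning yields the convergence of their discretization when the boundaries have zero area, a condition that cannot be omitted from that second result.

## 1 Introduction

In a location-allocation problem a planner places several servers and divides the demand among them. When the servers occupy regions of the plane, they are called dimensional facilities. Moving such a facility has two effects: it changes what the customers pay, and it changes the ground on which there are customers at all.

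Mallozzi and Puerto [5] studied the optimal allocation for facilities in fixed positions. Mallozzi, Puerto and Rodríguez-Madrena [6] made that allocation the lower level of a bilevel problem whose upper level chooses the positions. Their main result [6, Theorem 2.2] states that the bilevel problem has an optimal solution. We know of no other proof of it.

The proof in [6] applies the Weierstrass theorem after two preparations. The lower level is solved by converting it into a Monge problem, using Tietze's theorem, the Kantorovich relaxation, the continuity of the transport cost and results from [4, 5]. The objective is then shown to be continuous by putting a topology on the optimal partitions and enclosing each service region between two monotone sequences of sets.

We keep the Weierstrass theorem and replace both preparations. The lower level is settled by one identity. For the upper level we look only at the two effects of a move. The ground that changes use is small because translations preserve area. The customers who change their preference are few because strict inequalities survive small perturbations. Nothing else changes, so all the terms of the objective are handled at once.

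The ingredients are classical, and our contribution is to show that they suffice. Pointwise comparison of costs is the usual way to prove that a weighted Voronoi partition is optimal; see, for instance, [1, proof of Theorem 2.15]. For point sites in a fixed region, de Gournay, Kahn and Lebrat [2, Lemma 1.3] derive the continuity of integrals over the cells from the persistence of strict inequalities, and our Step 2 is that argument. Our Step 1 reproves a special case of the continuity of translations in $L^1$. Describing overlaps by a difference of sets is standard in motion planning [3]. No result of these papers is assumed in our proofs.

Section 2 states the model and proves the existence theorem. Section 3, which is not needed for that theorem, treats the discrete approximation. Section 4 draws some conclusions.

## 2 The bilevel model and existence of optimal solutions

### 2.1 Bilevel formulation

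The model is that of [6]. Let $\Omega\subset\mathbb R^2$ be compact and let $m$ denote Lebesgue measure. The demand density $D$ and the installation cost density $B$ are nonnegative integrable functions on $\Omega$, with $\int_\Omega D\,dq=1$. We write
$$\mu(E)=\int_{E\cap\Omega}D\,dq,\qquad \beta(E)=\int_{E\cap\Omega}B\,dq .$$

The facilities $P_1,\dots,P_\rho$ are compact sets, each the closure of a nonempty open connected set. Each contains a root point, which we take as the origin. With its root at $q_i$, facility $i$ occupies $P_i^{q_i}=q_i+P_i$. The set of *suitable solutions*, assumed nonempty, is
$$\Gamma=\big\{Q=(q_1,\dots,q_\rho):\ P_i^{q_i}\subseteq\Omega\ \text{ for all } i,\quad \operatorname{int}P_i^{q_i}\cap\operatorname{int}P_j^{q_j}=\emptyset\ \text{ for } i\ne j\big\}.$$

For $Q\in\Gamma$ the customers to be served are those of $\Omega(Q)=\Omega\setminus\bigcup_i\operatorname{int}P_i^{q_i}$. A customer at $q$ who uses facility $i$ pays
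$$c_i(q,Q)=a_i+u_i(q,q_i),$$
where $a_i>0$ and the utility $u_i:\mathbb R^2\times\mathbb R^2\to\mathbb R$ is continuous. A *partition* of $\Omega(Q)$ is a family $A=(A_1,\dots,A_\rho)$ of disjoint Borel sets whose union is $\Omega(Q)$ up to a $\mu$-null set. The lower level problem is
$$\min_{A}\ \sum_{i=1}^\rho\int_{A_i}c_i(q,Q)\,d\mu(q). \tag*{LL$(Q)$}$$

As in [6], ties are assumed to be negligible: for every $Q\in\Gamma$,
$$\mu(T(Q))=0,\quad\text{where}\quad T(Q)=\{q\in\Omega(Q):\ c_i(q,Q)=c_j(q,Q)\text{ for some } i\neq j\}. \tag{H}$$

The upper level adds installation, congestion and lost demand costs. These are given by continuous, nonnegative, non-decreasing functions $I_i$ on $\mathbb R$ and $C_i$, $L$ on $[0,1]$. If $\widehat A(Q)$ solves LL$(Q)$, the bilevel problem is
$$\min_{Q\in\Gamma}\ \mathcal F(Q),\qquad \mathcal F(Q)=\sum_{i=1}^\rho\Big[I_i\big(\beta(P_i^{q_i})\big)+C_i\big(\mu(\widehat A_i(Q))\big)\Big]+L\Big(\mu\Big(\bigcup_{i=1}^\rho P_i^{q_i}\Big)\Big). \tag*{BL}$$

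### 2.2 Resolution via pointwise comparison of costs

We first recover the description of the best reply in [6, Theorem 2.1], which makes $\mathcal F$ well defined.

**Theorem 2.1.** *Let $Q\in\Gamma$ satisfy* (H). *Up to $\mu$-null sets, problem* LL$(Q)$ *has exactly one solution, namely*
$$\widehat A_i(Q)=\{q\in\Omega(Q):\ c_i(q,Q)<c_j(q,Q)\text{ for all } j\ne i\},\qquad i=1,\dots,\rho .$$

*Proof.* These Borel sets are disjoint and cover $\Omega(Q)\setminus T(Q)$, so they form a partition. The cost of any partition $A$, minus the cost of $\widehat A(Q)$, equals
$$\sum_{i\ne j}\int_{A_j\cap\widehat A_i(Q)}\big[c_j(q,Q)-c_i(q,Q)\big]\,d\mu(q).$$
Each integrand is strictly positive on its domain. Hence the sum is nonnegative, and it vanishes only if all these domains are $\mu$-null, that is, only if $A=\widehat A(Q)$ up to $\mu$-null sets. ∎

**Lemma 2.1.** *The suitable solutions form a compact set.*

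*Proof.* The inclusion $P_i^{q_i}\subseteq\Omega$ says that $q_i$ lies in the compact set $\bigcap_{p\in P_i}(\Omega-p)$. The interiors of $P_i^{q_i}$ and $P_j^{q_j}$ are disjoint exactly when $q_i-q_j$ avoids the open set $\{y-x:\ x\in\operatorname{int}P_i,\ y\in\operatorname{int}P_j\}$, which is a closed condition. ∎

We shall use the following form of the continuity of a finite measure $\nu$:

$$\text{if no point belongs to infinitely many of the measurable sets } S_n,\ \text{then } \nu(S_n)\to0. \tag{$*$}$$

Indeed, $S_n$ is contained in $\bigcup_{k\ge n}S_k$, and these unions decrease to the empty set.

**Theorem 2.2.** *The function $\mathcal F$ is continuous on $\Gamma$, and problem* BL *has an optimal solution.*

*Proof.* Let $Q^n=(q_1^n,\dots,q_\rho^n)\to Q$ in $\Gamma$.

*Step 1: the ground that changes use.* Let $E$ be one of the $2\rho$ sets $P_i^{q_i}$, $\operatorname{int}P_i^{q_i}$, and let $E_n=E+(q_i^n-q_i)$ be the corresponding set for $Q^n$. Both lie in $\Omega$ and have the same area, so
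$$m(E\setminus E_n)=m(E_n\setminus E).$$
If $E$ is open, each point of $E$ lies in $E_n$ for large $n$, so the left side tends to $0$ by $(*)$. If $E$ is closed, each point outside $E$ lies outside $E_n$ for large $n$, so the right side tends to $0$ by $(*)$. In both cases $m(E\triangle E_n)\to0$. Let $Z_n$ be the union of these $2\rho$ symmetric differences. Since $m(Z_n)\to0$ and $B$, $D$ are integrable, we have $\beta(Z_n)\to0$ and $\mu(Z_n)\to0$.

*Step 2: the customers who change their preference.* Let
$$W_n=\{q\in\Omega:\ c_i(q,Q)<c_j(q,Q)\ \text{ and }\ c_i(q,Q^n)\ge c_j(q,Q^n)\ \text{ for some } i,j\}.$$
The utilities are continuous, so each $q$ belongs to only finitely many $W_n$. By $(*)$, $\mu(W_n)\to0$.

*Step 3: nothing else changes.* Outside $Z_n$, each facility occupies the same points for $Q$ and for $Q^n$, and $\Omega(Q)$ coincides with $\Omega(Q^n)$. Take $q\notin Z_n\cup W_n\cup T(Q)$. If $q\notin\Omega(Q)$, it lies in no service region for either $Q$ or $Q^n$. Otherwise it lies in some $\widehat A_i(Q)$ because $q\notin T(Q)$, and then in $\widehat A_i(Q^n)$ because $q\notin Z_n\cup W_n$. As the service regions are disjoint, it follows that
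$$\widehat A_i(Q)\,\triangle\,\widehat A_i(Q^n)\subseteq Z_n\cup W_n\cup T(Q)\qquad\text{for every } i.$$

By (H), the argument of each of the functions $I_i$, $C_i$, $L$ therefore changes by at most $\beta(Z_n)+\mu(Z_n)+\mu(W_n)$, which tends to $0$. Thus $\mathcal F(Q^n)\to\mathcal F(Q)$. Since $\Gamma$ is nonempty and compact, $\mathcal F$ attains its minimum. ∎

This completes the proof of the main theorem. Two remarks describe its scope.

**Remark 2.1.** The model allows $m(\partial P_i)>0$, since $P_i$ may be bounded by a Jordan curve of positive area [7]. The inner approximations used in [6] avoid the interiors of all small translates of the facilities, so they miss $\partial P_i^{q_i}$. For such a shape they fail, already when $\rho=1$, to exhaust the service region up to a null set, as equation (8) of [6] requires. Step 1 needs no information about the boundary.

**Remark 2.2.** We did not use the dimension of the space, the connectedness of the facilities, the monotonicity of the costs, or the square integrability of $B$ and $D$ assumed in [6].

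The conclusions of [6] ask whether the continuity of the utilities can be relaxed. Under (H), it is enough that for each $Q\in\Gamma$ the functions $u_i(\cdot,q_i)$ be bounded and Borel on $\Omega$, and that $u_i(q,\cdot)$ be continuous at $q_i$ for $\mu$-almost every $q$. One simply discards a null set in Step 2. This allows $u_i(q,q_i)=f_i(\gamma_i(q-q_i))$ with $\gamma_i$ a norm and $f_i$ an increasing tariff with jumps, because the exceptional customers lie on countably many $\gamma_i$-circles.

## 3 Convergence of the discrete approximation scheme

We return to the hypotheses of Section 2.1 and recall the discretization of [6]. For each $n$, cover $\Omega$ by a finite rectangular grid and keep the cells whose interior meets $\Omega$. We take successive refinement to mean that the largest cell diameter tends to $0$, as the proofs in [6] also require.

For $Q\in\Gamma$, the *cell facility* $\mathbb P_i(Q,n)$ is the union of the cells whose interior meets $\operatorname{int}P_i^{q_i}$. Let $\Gamma(n)$ be the finite set of those $Q\in\Gamma$ for which every $q_i$ is the center of a cell and no cell is part of two cell facilities. For such a $Q$, each remaining cell $R$, with center $z$, is assigned to an index $i$ minimizing $\mu(R)\,c_i(z,Q)$. Ties may be broken by any rule, for instance in favor of the upper level. Let $\mathbb A_i(Q,n)$ be the union of the cells assigned to $i$.

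The discrete objective $\mathcal F_n(Q)$ is obtained from $\mathcal F(Q)$ by replacing $P_i^{q_i}$ with $\mathbb P_i(Q,n)$, $\widehat A_i(Q)$ with $\mathbb A_i(Q,n)$, and $I_i,C_i,L$ with piecewise linear functions that converge to them uniformly as $n\to\infty$. Problem DBL$(n)$ is to minimize $\mathcal F_n$ on $\Gamma(n)$. Put $e_n=\max_{\Gamma(n)}|\mathcal F_n-\mathcal F|$, with $e_n=0$ if $\Gamma(n)$ is empty.

**Lemma 3.1.** *If $m(\partial P_i)=0$ for all $i$, then $e_n\to0$.*

*Proof.* Suppose not. By compactness there are, along a subsequence, points $Q^n\in\Gamma(n)$ converging to some $Q\in\Gamma$, with $|\mathcal F_n(Q^n)-\mathcal F(Q^n)|$ bounded away from $0$. Since $\mathcal F$ is continuous, we reach a contradiction by showing that $\mathcal F_n(Q^n)\to\mathcal F(Q)$.

Let $q\in\Omega$ lie on no line of any grid and on no $\partial P_i^{q_i}$. This excludes an $m$-null set. Let $R_n$ be the cell containing $q$ and $z_n$ its center. The sets $R_n-q_i^n$ shrink to the point $q-q_i\notin\partial P_i$. So for large $n$ the cell $R_n$ lies inside $\operatorname{int}P_i^{q_i^n}$ if $q\in P_i^{q_i}$, and misses $P_i^{q_i^n}$ otherwise. Hence the indicator of $\mathbb P_i(Q^n,n)$ tends $m$-almost everywhere to that of $P_i^{q_i}$, and the same holds for the unions over $i$.

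Now exclude also $T(Q)$ and the countably many cells of zero demand, which together form a $\mu$-null set. If $q$ lies in some $P_j^{q_j}$, it lies in no $\widehat A_i(Q)$ and, for large $n$, in no $\mathbb A_i(Q^n,n)$. Otherwise $q\in\widehat A_i(Q)$ for exactly one $i$. For large $n$ the cell $R_n$ is then part of no cell facility, and $c_i(z_n,Q^n)<c_j(z_n,Q^n)$ for all $j\neq i$, so $R_n$ is assigned to $i$. Hence the indicator of $\mathbb A_i(Q^n,n)$ tends $\mu$-almost everywhere to that of $\widehat A_i(Q)$.

By dominated convergence, each mass in $\mathcal F_n(Q^n)$ tends to the corresponding mass in $\mathcal F(Q)$. The cost functions converge uniformly to continuous limits, so $\mathcal F_n(Q^n)\to\mathcal F(Q)$. ∎

Let $\Gamma^\circ$ consist of the suitable solutions whose facilities are pairwise disjoint and do not meet $\partial\Omega$.

**Theorem 3.1.** *Suppose that $\Gamma^\circ$ is dense in $\Gamma$ and that $m(\partial P_i)=0$ for all $i$. Then* DBL$(n)$ *is feasible for large $n$. If $\bar Q^n$ is an optimal solution of it, both $\mathcal F_n(\bar Q^n)$ and $\mathcal F(\bar Q^n)$ converge to $\min_\Gamma\mathcal F$.*

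*Proof.* Fix $Q\in\Gamma^\circ$ and let $q_i^n$ be the center of a cell containing $q_i$, so that $Q^n\to Q$. The sets $P_i^{q_i}$ are at positive distance from one another and from $\mathbb R^2\setminus\Omega$. Therefore $Q^n\in\Gamma(n)$ for large $n$, and
$$\min_\Gamma\mathcal F\ \le\ \mathcal F(\bar Q^n)\ \le\ \mathcal F_n(\bar Q^n)+e_n\ \le\ \mathcal F_n(Q^n)+e_n\ \le\ \mathcal F(Q^n)+2e_n\ \longrightarrow\ \mathcal F(Q).$$
By density and continuity, $\mathcal F(Q)$ can be taken arbitrarily close to $\min_\Gamma\mathcal F$. ∎

**Remark 3.1.** This is [6, Theorem 3.1] with the condition $m(\partial P_i)=0$ added. Without it the convergence of the optimal values can fail. Let $\Omega$ be the unit square, $D=1$, $\rho=1$, $I_1=L=0$ and $C_1(t)=t$, and let $P_1$ be a small region bounded by a Jordan curve of positive area. Then (H) is vacuous, $\Gamma$ is a rectangle and $\Gamma^\circ$ is its interior. We have $\mathcal F\equiv1-m(\operatorname{int}P_1)$. The cell facility covers the whole facility up to grid lines, so $\mathcal F_n\le1-m(P_1)$. The optimal values thus differ by at least $m(\partial P_1)$ whenever DBL$(n)$ is feasible.

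## 4 Conclusions

The existence theorem of [6] follows in its full generality from three elementary facts: each customer is best served by the cheapest facility, translations preserve area, and strict inequalities persist under small perturbations. A similar pointwise argument justifies the discretization on which the algorithms of [6] rely, for all shapes whose boundary has zero area.

These arguments give no rate of convergence. Obtaining one would require quantitative hypotheses on the cost functions, on the mass near the boundaries of the facilities, and on the demand that is nearly indifferent between two of them.

## References

Statement and equation numbers in [1, 2, 6], and our comments on their proofs, refer to the 2018 arXiv versions.

1. Bourne, D.P., Schmitzer, B., Wirth, B.: Semi-discrete unbalanced optimal transport and quantization. arXiv:1808.01962 (2018)
2. de Gournay, F., Kahn, J., Lebrat, L.: Differentiation and regularity of semi-discrete optimal transport with respect to the parameters of the discrete measure. arXiv:1803.00827 (2018)
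3. Lozano-Pérez, T.: Spatial planning: a configuration space approach. IEEE Trans. Comput. C-32, 108–120 (1983)
4. Mallozzi, L., Passarelli di Napoli, A.: Optimal transport and a bilevel location-allocation problem. J. Global Optim. 67, 207–221 (2017)
5. Mallozzi, L., Puerto, J.: The geometry of optimal partitions in location problems. Optim. Lett., doi:10.1007/s11590-017-1156-3
6. Mallozzi, L., Puerto, J., Rodríguez-Madrena, M.: On location-allocation problems for dimensional facilities. J. Optim. Theory Appl. 182, 730–767 (2019); arXiv:1806.10074
7. Osgood, W.F.: A Jordan curve of positive area. Trans. Amer. Math. Soc. 4, 107–112 (1903)
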